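\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\s}{\bm{\sigma}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{One-variable derivation of symmetric reinforcement learning equilibria in repeated prisoner's dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the symmetric equilibria of two reinforcement learning players with deterministic memory-one strategies in the repeated prisoner's dilemma game.
Usui and Ueda showed, by solving sixteen systems of eight equations, that only unconditional defection, Grim and Win-stay Lose-shift occur.
We reduce the Bellman optimality equation to an equation for one real number, and show that the sign of this number already singles out the three strategies.
The same equation gives the exact thresholds for the discount factor and all action values.
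\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
In the prisoner's dilemma game, defection is the better reply to either action of the opponent, and yet two cooperators earn more than two defectors \cite{RapCha1965}.
Repetition can make cooperation worthwhile, because the present action of a player may change what the opponent does later.
Which strategies achieve this when players use only a small part of the history is a long-studied question \cite{KSS1988,JonZha2004}.

The question reappears when strategies are acquired by reinforcement learning \cite{SutBar2018}.
Usui and Ueda \cite{UsuUed2021} let two players take turns in learning the optimal memory-one strategy against each other.
They proved that the deterministic symmetric fixed points are unconditional defection (All-$D$) and, above explicit thresholds of the discount factor, Grim and Win-stay Lose-shift (WSLS) \cite{NowSig1993}.
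This classification underlies recent work on cooperation between Q-learners \cite{MeySch2026}.
Its proof solves the Bellman optimality equation once for each of the sixteen strategies.
Meylahn and Janssen \cite{MeyJan2022} later determined all equilibrium pairs by computer algebra.
The work closest to ours shortens the list of candidates.
Ueda \cite{Ued2023} derived a necessary condition for memory-two strategies from the fact that the action values coincide at suitable histories where the opponent acts alike.
Komatsu \cite{Kom2026}, studying the harmony game, proved two lemmas which leave four memory-one candidates, and then solved the equation for each of the four.

Here we prove the theorem of Usui and Ueda without going through candidates.
The only unknown is the gain $\Delta$ from facing an opponent who is about to cooperate rather than one who is about to defect.
One inequality shows that $\Delta>0$, whatever the opponent's strategy.
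Hence a player cooperates only if the opponent is going to copy her action, and this rule leaves just the three strategies.
No value is computed for any of the other thirteen.
Our starting observation, that a state matters only through the opponent's next action, is the one used in Refs.~\cite[Proposition 1]{Ued2023} and \cite[Lemma 2]{Kom2026}.
Absorbing future payoffs into a one-shot game is classical \cite{Sha1953,APS1990}, and working with two continuation values is familiar from Ref.~\cite{ElyVal2002}.
What we add is the scalar equation for $\Delta$ and the use of its sign in place of the enumeration.

Section \ref{sec:model} defines the game and the equilibrium.
Section \ref{sec:results} contains the whole proof, which relies on no external result.
Section \ref{sec:numerical} compares our formula with known numerical values, and Section \ref{sec:conclusion} concludes.
Two appendices, which the proof does not need, apply the same rule to ties and to asymmetric pairs.

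\section{Model}
\label{sec:model}
We encode cooperation by $1$ and defection by $0$.
When player $1$ plays $a$ and player $2$ plays $b$, they receive $r(a,b)$ and $r(b,a)$, respectively, where
\[
 r(1,1)=R,\qquad r(1,0)=S,\qquad r(0,1)=T,\qquad r(0,0)=P,
\]
and $T>R>P>S$.
The further assumption $2R>T+S$ of Ref.~\cite{UsuUed2021} will not be needed.
Payoffs are discounted by a factor $0\leq\gamma<1$.

The state $\s\in\{0,1\}^2$ is the action pair of the preceding round, with the action of player $1$ written first.
Deterministic memory-one strategies of players $1$ and $2$ are maps $f,g:\{0,1\}^2\to\{0,1\}$ from the state to the next action.
We display $f$ as the vector $\left(f(1,1),f(1,0),f(0,1),f(0,0)\right)$.
Thus All-$D$ is $(0,0,0,0)$, Grim is $(1,0,0,0)$, WSLS is $(1,0,0,1)$, and Tit-for-Tat (TFT) is $(1,0,1,0)$.

The Bellman optimality equation for the action values of player $1$ against $g$ reads
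\begin{equation}
 Q(a,\s)=r\bigl(a,g(\s)\bigr)+\gamma V\bigl(a,g(\s)\bigr),
 \qquad V(\s):=\max_{a}Q(a,\s).
 \label{eq:bellman}
\end{equation}
We call $f$ \emph{the optimal strategy} against $g$ if Eq.~(\ref{eq:bellman}) has a solution with
\begin{equation}
 Q\bigl(f(\s),\s\bigr)>Q\bigl(1-f(\s),\s\bigr)\qquad\text{for all }\s.
 \label{eq:greedy}
\end{equation}
Alternating learning is at a fixed point when each strategy is the optimal one against the other.
In particular, $f$ \emph{forms a symmetric equilibrium} if it is the optimal strategy against its own copy
\begin{equation}
 g(a,b)=f(b,a).
 \label{eq:symmetric}
\end{equation}
Equations (\ref{eq:bellman})--(\ref{eq:symmetric}), including the strictness of the inequalities, are the problem solved in Ref.~\cite{UsuUed2021}.

\section{Results}
\label{sec:results}
In the first two subsections $g$ is an arbitrary deterministic memory-one strategy.
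Symmetry enters in the third, and the outcome is collected in Theorem \ref{thm:main}.

\subsection{Reduction to one unknown}
\label{subsec:reduction}
For a real number $\Delta$, put
\[
 u(a,b):=r(a,b)+\gamma\Delta\,g(a,b),\qquad m(b):=\max_a u(a,b).
\]
This is the one-shot payoff with a bonus $\gamma\Delta$ on each outcome after which the opponent cooperates.
We claim that the solutions of Eq.~(\ref{eq:bellman}) are exactly the functions
\begin{equation}
 Q(a,\s)=u\bigl(a,g(\s)\bigr)+\frac{\gamma\,m(0)}{1-\gamma}
 \label{eq:Q}
\end{equation}
for which $\Delta$ satisfies
\begin{equation}
 \Delta=m(1)-m(0).
 \label{eq:Delta}
\end{equation}

Given a solution, let $W(b):=\max_a\{r(a,b)+\gamma V(a,b)\}$ for $b=0,1$, and take $\Delta:=W(1)-W(0)$.
Then $V(\s)=W(g(\s))=W(0)+\Delta\,g(\s)$, so that
\[
 r(a,b)+\gamma V(a,b)=u(a,b)+\gamma W(0).
\]
Maximizing over $a$ gives $W(b)=m(b)+\gamma W(0)$.
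This yields Eq.~(\ref{eq:Delta}) and $W(0)=m(0)/(1-\gamma)$, and hence Eq.~(\ref{eq:Q}).
Conversely, Eqs.~(\ref{eq:Q}) and (\ref{eq:Delta}) give $V(\s)=m(0)/(1-\gamma)+\Delta\,g(\s)$, and with this $V$, Eq.~(\ref{eq:Q}) is Eq.~(\ref{eq:bellman}).

Condition (\ref{eq:greedy}) therefore says that \emph{$f(\s)$ is the unique maximizer of $u(\,\cdot\,,g(\s))$.}

\subsection{Condition for cooperation}
\label{subsec:cooperation}
Choose $a$ with $m(0)=u(a,0)$.
Since $r(0,1)=T$ and $r(a,0)\leq P$, Eq.~(\ref{eq:Delta}) gives
\[
 \Delta\geq u(0,1)-u(a,0)\geq T-P-\gamma|\Delta|>-|\Delta|.
\]
Hence $\Delta>0$.
As $r(1,b)<r(0,b)$, cooperation can then compete with defection only if it earns the bonus and defection does not:
\begin{equation}
 u(1,b)\geq u(0,b)\quad\Longrightarrow\quad g(1,b)=1\ \text{ and }\ g(0,b)=0.
 \label{eq:rule}
\end{equation}

\subsection{Form of symmetric equilibrium}
\label{subsec:form}
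Let $f$ form a symmetric equilibrium.
If $u(1,0)>u(0,0)$, then (\ref{eq:rule}) gives $g(0,0)=0$, so $f(0,0)$ maximizes $u(\,\cdot\,,0)$ and equals $1$.
This is impossible, because $f(0,0)=g(0,0)$ by Eq.~(\ref{eq:symmetric}).
Thus $f=0$ wherever $g=0$.

Suppose that $f$ is not All-$D$.
At a state where $f=1$ we must have $g=1$, so $u(1,1)>u(0,1)$.
Thus $f=1$ wherever $g=1$, and consequently $f=g$.
Moreover, (\ref{eq:rule}) gives $g(1,1)=1$ and $g(0,1)=0$, and Eq.~(\ref{eq:symmetric}) gives $f(1,0)=g(0,1)$.
Therefore
\begin{equation}
 f=g=(1,0,0,z),\qquad z\in\{0,1\},
 \label{eq:form}
\end{equation}
which is Grim for $z=0$ and WSLS for $z=1$.

\subsection{Existence of symmetric equilibrium}
\label{subsec:existence}
For All-$D$ we have $u=r$.
Then $\Delta=T-P$ solves Eq.~(\ref{eq:Delta}) and defection is the unique maximizer, so All-$D$ forms an equilibrium for every $\gamma$.

For the strategy (\ref{eq:form}) we have
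\[
 u(1,1)=R+\gamma\Delta,\quad u(0,1)=T,\quad u(0,0)=P+\gamma\Delta z,\quad u(1,0)=S.
\]
By Section \ref{subsec:reduction}, it forms an equilibrium if and only if some $\Delta$ satisfies
\begin{equation}
 R+\gamma\Delta>T,\qquad P+\gamma\Delta z>S,\qquad \Delta=R-P+\gamma(1-z)\Delta.
 \label{eq:existence}
\end{equation}
The equation has the single solution $\Delta=(R-P)/(1-\gamma+\gamma z)$.
It is positive, so the second inequality always holds.
The first becomes $\gamma(T-P)>T-R$ for $z=0$, and $\gamma(R-P)>T-R$ for $z=1$.

\subsection{Summary}
We have proved the following result of Ref.~\cite{UsuUed2021}.

\begin{theorem}
\label{thm:main}
Let $T>R>P>S$ and $0\leq\gamma<1$.
A deterministic memory-one strategy forms a symmetric equilibrium if and only if it is
\begin{itemize}
 \item All-$D$, or
 \item Grim, and $\gamma>\frac{T-R}{T-P}$, or
 \item WSLS, and $\gamma>\frac{T-R}{R-P}$.
\end{itemize}
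\end{theorem}

The requirement $T+P<2R$, which Ref.~\cite{UsuUed2021} also lists for WSLS, follows from $\frac{T-R}{R-P}<\gamma<1$.
Inserting the entries of Table \ref{table:summary} into Eq.~(\ref{eq:Q}) gives all eight action values of each equilibrium.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|} \hline
 name & $f$ & $\Delta$ & $m(0)$ & range of $\gamma$ \\ \hline
 All-$D$ & $(0,0,0,0)$ & $T-P$ & $P$ & all \\
 Grim & $(1,0,0,0)$ & $\frac{R-P}{1-\gamma}$ & $P$ & $\gamma>\frac{T-R}{T-P}$ \\
 WSLS & $(1,0,0,1)$ & $R-P$ & $P+\gamma(R-P)$ & $\gamma>\frac{T-R}{R-P}$ \\ \hline
\end{tabular}
\caption{The three symmetric equilibria.}
\label{table:summary}
\end{table}

The absence of TFT is easy to see in these terms.
An opponent using TFT defects after both $(0,1)$ and $(0,0)$, so player $1$ faces the same choice, between $u(1,0)$ and $u(0,0)$, in the two states.
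TFT tells her to cooperate in the first and to defect in the second.
Both instructions can be optimal only in a tie, which is treated in \ref{app:ties}.

\section{Numerical examples}
\label{sec:numerical}
As a check, we evaluate Eqs.~(\ref{eq:Q}) and (\ref{eq:Delta}) at $(R,S,T,P)=(4,0,6,1)$, the payoffs of the Q-learning experiments in Ref.~\cite{UsuUed2021}.
No simulation is involved.
Table \ref{table:numerical} lists $Q(a,\s)$ according to the pair $(a,g(\s))$, and every entry agrees with the theoretical value reported there.
The thresholds are $2/5$ for Grim and $2/3$ for WSLS.
Accordingly, each strategy is optimal against itself at $\gamma=0.9$, whereas All-$D$ is optimal against both at $\gamma=0.2$.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|cccc|} \hline
 $g$ & $\gamma$ & $\Delta$ & $(1,1)$ & $(0,1)$ & $(0,0)$ & $(1,0)$ \\ \hline
 WSLS & $0.9$ & $3$ & $40$ & $39.3$ & $37$ & $33.3$ \\
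 WSLS & $0.2$ & $25/6$ & $5.29$ & $6.46$ & $2.29$ & $0.458$ \\
 Grim & $0.9$ & $30$ & $40$ & $15$ & $10$ & $9$ \\
 Grim & $0.2$ & $5$ & $5.25$ & $6.25$ & $1.25$ & $0.25$ \\ \hline
\end{tabular}
\caption{Action values obtained from Eq.~(\ref{eq:Q}). Those in the second row are rounded.}
\label{table:numerical}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
Against a deterministic memory-one opponent, the Bellman optimality equation of the repeated prisoner's dilemma game is an equation for one positive number.
Its positivity restricts symmetric equilibria to All-$D$, Grim and WSLS, and its value determines when the last two exist.
The reduction in Section \ref{subsec:reduction} does not use the ordering of the payoffs, so it is available for every two-action game.
With longer memory, the value of a state is no longer determined by the opponent's next action, and we do not know a comparably simple rule in that setting.

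\appendix
\section{Solutions with ties}
\label{app:ties}
Reference \cite{UsuUed2021} also records isolated parameter values for its Cases 6, 13 and 14.
At these values the inequalities (\ref{eq:greedy}) are not strict.
To account for them, we replace $>$ by $\geq$ in (\ref{eq:greedy}) and find all symmetric solutions.
Equations (\ref{eq:Q})--(\ref{eq:rule}) are unaffected.

Suppose first that $f(1,0)=f(0,1)$, so that $f=g$.
Unless $f$ is All-$D$, we have $u(1,1)\geq u(0,1)$, and (\ref{eq:rule}) gives the form (\ref{eq:form}).
Conditions (\ref{eq:existence}) with weak inequalities then give Grim and WSLS, now with their thresholds included.

Suppose next that $f(1,0)\neq f(0,1)$.
At one of these two states $f=1$ and $g=0$, so (\ref{eq:rule}) gives $g(1,0)=1$ and $g(0,0)=0$.
Hence $f=(x,0,1,0)$ with $x\in\{0,1\}$, and
\[
 u(1,1)=R+\gamma\Delta x,\quad u(0,1)=T,\quad u(0,0)=P,\quad u(1,0)=S+\gamma\Delta.
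\]
Against defection, $f$ uses both actions, which is optimal exactly when $\gamma\Delta=P-S$.
Against cooperation, it only defects if $x=0$, which is optimal since $T>R$.
If $x=1$ it uses both actions, which is optimal exactly when $\gamma\Delta=T-R$.
Under these conditions Eq.~(\ref{eq:Delta}) reads $\Delta=T-P$.
Therefore $(0,0,1,0)$ is a solution if and only if
\[
 \gamma=\frac{P-S}{T-P},
\]
and TFT is a solution if and only if, in addition, $T+S=R+P$.

For TFT this value equals $(T-R)/(R-S)$, as in Case 6 of Ref.~\cite{UsuUed2021}; its sensitivity to the discount factor goes back to Ref.~\cite{KSS1988}.
The strategy $(0,0,1,0)$ is Case 14.
The denominator $T-S$ printed there in the arXiv version should be $T-P$, as equating $q_3$ and $q_7$ in that case confirms.
Case 13 requires $\gamma=1$, which lies outside the model.

\section{Absence of asymmetric equilibrium}
\label{app:asymmetric}
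Usui and Ueda asked whether asymmetric equilibria exist.
The computer classification of Ref.~\cite{MeyJan2022} settles this question, and (\ref{eq:rule}) gives the negative answer by hand.
Let each of $f$ and $g$ be the optimal strategy against the other, in the strict sense (\ref{eq:greedy}), without assuming Eq.~(\ref{eq:symmetric}).
For player $2$, rule (\ref{eq:rule}) says that he cooperates against the action $a$ only if $f(a,1)=1$ and $f(a,0)=0$.

Suppose that $f=1$ and $g=0$ at some state.
Then $u(1,0)>u(0,0)$, so $g(1,0)=1$ and $g(0,0)=0$, and therefore $f(0,0)=1$.
At the state $(0,0)$ player $2$ thus defects against cooperation, so by strictness he defects wherever $f=1$.
He also defects wherever $f=0$, because cooperating there would require $f(0,0)=0$.
This contradicts $g(1,0)=1$.

Hence $f\leq g$, and exchanging the players gives $f=g$.
If this strategy is not All-$D$, both players cooperate at some state, and their two rules give $f(1,1)=1$ and $f(0,1)=f(1,0)=0$.
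In either case Eq.~(\ref{eq:symmetric}) holds, so Theorem \ref{thm:main} lists all equilibria.

\end{document}
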